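# Bounded certificates for fair schedules: matching in hypergraphs without long semi-ladders

Claude

*Autonomous unpublished manuscript*

**Abstract.** Cechlárová, Cseh, Jankó, Kireš and Miňo asked for an easily checked certificate that an instance of the Young Physicists' Tournament has no fair schedule. We derive one from a general min–max theorem. Consider a hypergraph with edges of size at most $r$ and semi-ladder index at most $h$. The largest number of vertices covered by a matching equals the minimum, over all partitions of the vertices into at most $c(r,h)$ classes, of the optimum of an integer program that only counts vertices in each class. Moreover, every non-maximum matching has an augmentation of bounded size, and maximum matching is fixed-parameter tractable in $r+h$. No density assumption is needed.

For tournaments with a fixed number of rounds and bounded room size, this covers every rule that only asks certain teams, schools or problems seen by a team to be different, including strong fairness. Every solvable tournament decomposes into solvable tournaments of bounded size, and every unsolvable one is refuted by counting with respect to boundedly many problems and schools. As a second application, packing common bases of $\ell$ matroids of rank $r$ is fixed-parameter tractable in $r+\ell$.

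## 1 Introduction

In several national editions of the Young Physicists' Tournament, each team enters with a portfolio of three problems. It presents one of them in each of three rounds, in a group of three or four teams called a Fight. A team gains an advantage if it watches a rival present a problem from its own portfolio, and a schedule in which this never happens is called fair. Cechlárová et al. (2020) formalized this requirement and several variants, and solved real instances by integer programming. They left open the complexity of the problem, which they compared to an NP-hard transportation problem. They also proposed the search for a combinatorial certificate of unsolvability.

Forming groups of three or more is hypergraph matching, where no such certificates are expected in general. The tournament rules have a special feature, however: a team is rejected from a group only because it *shares* something with the other members, and each team has few things to share. As a result, there is no long sequence of teams and vacant seats in which every seat accepts its own team but rejects all later ones. Such a sequence is called a semi-ladder.

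We show that this feature alone yields an exact matching theory. If the edges and the semi-ladders of a hypergraph have bounded size, then:

- Local search with moves of bounded size always reaches a maximum matching (Corollary 1).
- Optimality is certified by a partition of the vertices into boundedly many classes. The matching and the partition can be found in fixed-parameter time (Theorem 2).

Both facts rest on a decomposition theorem (Theorem 1), which also lets us handle constraints linking different rounds. For a fixed number of rounds and bounded room size, we obtain bounded certificates and a quadratic algorithm for weak, ordinary and strong fairness. These may be combined with non-cooperativity, order fairness and the German rules on repeated meetings (Theorem 3). The numbers of problems and schools are unrestricted. Our constants are computable but very large, so the results concern structure and complexity rather than practical running time.

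### 1.1 Related work

**Tournament schedules.** Cechlárová et al. (2020) characterize the instances with at most two 4-team rooms that have a feasible schedule with the same groups in every round. They rely on a theorem of Keszegh (2019). These characterizations do not address fairness. Keszegh's algorithm replaces all problems outside a bounded set by a dummy symbol, and our certificates record teams in a similar way.

**Hypergraph matching.** In general, bounded local search gives only an approximation (Hurkens and Schrijver 1989). Exact results are known under minimum degree conditions. There, Keevash and Mycroft (2015) describe the obstructions by counting how edges meet a vertex partition, and polynomial algorithms follow (Keevash et al. 2015; Han and Treglown 2020). We borrow their counting vectors, and the digraph in Lemma 3 resembles their transferral digraphs. Integer programs of bounded dimension also solve instances with boundedly many types of interchangeable vertices, as in Lampis (2012). Our hypergraphs need not satisfy a degree condition or have few types. An early exact result within our class is Alon's (1983) theorem on decomposing graphs into matchings of a fixed size.

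**Semi-ladders.** Fabiański et al. (2019) used the semi-ladder index for domination problems. Guillemot (2023) used it for set cover, and Dreier et al. (2026) for independent set. In these results the solution size is a parameter, whereas our matchings may cover all vertices. Our algorithm learns from failed attempts, in the spirit of the progressive exploration of Fabiański et al. Lemma 1 is a finite version of the decomposition of a Noetherian space into irreducible sets. A similar tree argument underlies the stable regularity lemma of Malliaris and Shelah (2014).

**Common bases.** Partitioning into common bases of two matroids requires exponentially many independence queries when the rank is unrestricted (Bérczi and Schwarcz 2021). Huang and Ward (2023) find *one* common base of $\ell$ matroids of rank $r$ in fixed-parameter time. We extend this to a maximum packing.

### 1.2 Outline

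Section 2 describes the tournament rules, and Section 3 introduces the hypergraph notions. Section 4 proves the decomposition theorem, and Section 5 the min–max theorem. Section 6 returns to schedules. Section 7 treats matroids and gives hardness results outside our assumptions.

## 2 Background

We allow $k$ rounds and rooms of size at most $\sigma$. The original tournament has $k=3$ and $\sigma=4$. We write $[k]=\{1,\dots,k\}$.

An **instance** consists of a set $T$ of teams and a set $R$ of rooms, each room having a size in $[\sigma]$. A team has $k+2$ pairwise distinct **labels**: its name, its school, and the $k$ problems of its portfolio in some order. Different teams have different names. The **size** of the instance is $|T|+|R|$. Every subset of $T\cup R$ is again an instance.

A **schedule** gives each team $t$, in each round $j$, the index $\pi_j(t)\in[k]$ of the problem it presents, a room, and a position $\omega_j(t)$. In every round, the teams in a room of size $s$ must occupy the positions $1,\dots,s$, one each. A **Fight** is a room together with its teams in one round.

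The **view** of $t$ lists the teams in its $k$ Fights by round and position. The **shape** of the view records the sizes of these Fights, the positions of $t$, and the index presented at each position.

**Definition 1.** An **avoidance rule** assigns to each shape a formula built with *and*, *or*, *true* and *false* from atoms of the form

> label $i$ of the team at position $w$ in round $j$ differs from label $i'$ of the team at position $w'$ in round $j'$.

A schedule is **valid** if every team's view satisfies the formula of its shape. An instance with a valid schedule is **solvable**.

The following conditions from Cechlárová et al. (2020) are avoidance rules, and so is any conjunction of them.

- *Feasibility:* the indices $\pi_1(t),\dots,\pi_k(t)$ are distinct, which is a condition on the shape, and the problems presented in a Fight are distinct.
- *Fairness:* the problem presented by $t$ differs from all problems of the other teams in its Fight. *Weak fairness* exempts the last round.
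- *Strong fairness:* all problems presented in the Fights of $t$ are distinct.
- *Non-cooperativity:* the schools in a Fight are distinct.
- *Order fairness:* the positions of $t$ are distinct.
- *The German rules* that $t$ never has the same Opponent twice and never meets a team twice. Both compare names.

## 3 Notation and optimality concepts

Let $H=(V,E)$ be a hypergraph with $n$ vertices and nonempty edges. Its **rank** is the largest size of an edge. A **matching** $M$ is a set of disjoint edges, and $V(M)$ is their union. It is **perfect** if $V(M)=V$, and **maximum** if $|V(M)|$ attains its largest possible value $\nu(H)$. We write $S+v$ and $S-v$ for adding and deleting an element. For $S\subseteq V$, put
$$L(S)=\{v\in V\setminus S:\ S+v\in E\}.$$

**Definition 2.** A **semi-ladder** of length $m$ in a set family $\mathcal F$ consists of elements $v_1,\dots,v_m$ and sets $F_1,\dots,F_m\in\mathcal F$ such that $v_i\in F_i$ for all $i$, and $v_j\notin F_i$ whenever $i<j$. The **index** of $\mathcal F$ is the greatest length of a semi-ladder. The **index** of $H$ is that of $\{L(S):S\subseteq V\}$.

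This is the semi-ladder index, in the sense of Fabiański et al. (2019), of the rejection relation $v\notin L(S)$. The elements of a semi-ladder are distinct, and every subsequence is again a semi-ladder. Hence the index of a union of families is at most the sum of their indices. Passing to an induced subhypergraph $H[Y]$ does not increase the index.

Given a partition $\mathcal Q$ of $V$, the **vector** of $X\subseteq V$ is $\mathbf i(X)=(|X\cap C|)_{C\in\mathcal Q}$. We write $|\mathbf a|$ for the coordinate sum of $\mathbf a$.

**Definition 3.** The **counting bound** of $\mathcal Q$ is
$$\nu_{\mathcal Q}(H)=\max\Big\{\sum_{\mathbf a}|\mathbf a|\,x_{\mathbf a}:\ \sum_{\mathbf a}x_{\mathbf a}\,\mathbf a\le\mathbf i(V),\ \ x_{\mathbf a}\in\mathbb Z_{\ge0}\Big\},$$
where $\mathbf a$ ranges over the vectors of edges of $H$.

Let $H_{\mathcal Q}$ be the hypergraph on $V$ whose edges are all sets with the same vector as some edge of $H$. Then $\nu_{\mathcal Q}(H)=\nu(H_{\mathcal Q})\ge\nu(H)$.

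**Definition 4.** An **$m$-augmentation** of a matching $M$ consists of $M_0\subseteq M$ and a matching $M_1$ that avoids $V(M\setminus M_0)$, with $|V(M_0)|<|V(M_1)|\le m$.

Our algorithm accesses $H$ in two ways. An **edge test** decides whether a given set is an edge. An **edge search** receives a partition with boundedly many classes and a vector, and returns an edge with that vector if one exists. If $E$ is listed explicitly, either takes one pass through the list.

In Sections 4 and 5, $H$ has rank at most $r$ and index at most $h$, where $r,h\ge1$. Throughout, "bounded" and $O(\cdot)$ refer to computable constants that depend only on the stated parameters.

## 4 Decomposition via exchanges

We first partition the vertices so that a small set can be freed from a matching whenever it has a suitable vector. We then find a small set that has such a vector and a perfect matching of its own.

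### 4.1 Homogeneous classes

Fix a family $\mathcal F$ and integers $q\ge2$ and $\tau\ge1$. A **witness** for a set $C$ is a sequence $F_1,\dots,F_q\in\mathcal F$, with repetitions allowed, such that each $F_i$ meets $C$ but
$$|C\cap F_1\cap\dots\cap F_q|\le\tau.$$
A nonempty set without a witness is **homogeneous**.

To **refine** $C$ along a witness, discard the elements of $C\cap F_1\cap\dots\cap F_q$. Then group the remaining elements by the first $F_i$ that does not contain them. The nonempty groups replace $C$.

**Lemma 1.** *Let $\mathcal F$ have index at most $g$. Starting from a single class, any sequence of refinements has fewer than $q^g$ steps, leaves at most $q^g$ classes, and discards at most $\tau q^g$ elements.*

*Proof.* The classes form a rooted tree in which each node has at most $q$ children. Let $C_1\supset\dots\supset C_m$ be consecutive classes on a path from the root, all of which were refined. For $i<m$, the witness of $C_i$ contains a set $F_i$ disjoint from $C_{i+1}$. Let $F_m$ be any set in the witness of $C_m$, and choose $v_i\in C_i\cap F_i$ for each $i$. For $j>i$ we have $v_j\in C_{i+1}$, so this is a semi-ladder and $m\le g$. The tree therefore has height at most $g$, which gives all three bounds. ∎

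Let $M$ be a matching, and let $e_w$ denote the edge of $M$ containing $w\in V(M)$. The set of vertices that $v$ can replace in $M$ is
$$U(v)=\{w\in V(M):\ v\in L(e_w-w)\}.$$
Let $\mathcal F_M$ consist of all sets $L(S)$ and $U(v)$. A semi-ladder with elements $w_i$ and sets $U(v_i)$ gives, in reverse order, a semi-ladder with elements $v_i$ and sets $L(e_{w_i}-w_i)$. Thus $\mathcal F_M$ has index at most $2h$.

**Lemma 2.** *Let $V(M)$ be partitioned into classes. Let $M_0\subseteq M$ and $M_1$ be matchings, each covering at most $m$ vertices, such that*
$$|V(M_1)\cap C|\le|V(M_0)\cap C|\quad\text{for every class }C.\tag{1}$$
*With $O(n)$ edge tests and $O(n)$ further time, we can find one of the following:*

*(i) a matching that contains $M_1$ and covers exactly $|V(M)|-|V(M_0)|+|V(M_1)|$ vertices;*

*(ii) a witness in $\mathcal F_M$, with $q=2$ and $\tau=3rm$, for a class with at least two vertices.*

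*Proof.* By (1), we can pair each $u\in V(M_1)\cap V(M\setminus M_0)$ with its own vertex $v\in V(M_0)\setminus V(M_1)$ in the same class. Start with $M'=M\setminus M_0$. For each pair in turn, we change $M'$ so that it covers $v$ instead of $u$.

Let $C$ be the class of $u$ and $v$, and let $e$ be the current edge of $M'$ containing $u$. The sets $L(e-u)$ and $U(v)$ both meet $C$, since they contain $u$ and $v$, respectively. Look for a *helper*
$$w\in C\cap L(e-u)\cap U(v)$$
such that $e_w$ avoids $V(M_0)\cup V(M_1)$ and contains no earlier helper. The last two conditions exclude at most $3m$ edges of $M$, and hence at most $3rm$ vertices. So if there is no helper, the two sets form a witness for $C$.

Otherwise, $e_w$ is still an edge of $M'$ and differs from $e$. Replace $e$ and $e_w$ by the edges $e-u+w$ and $e_w-w+v$.

When all pairs are processed, $M'$ avoids $V(M_1)$ and still covers $|V(M)|-|V(M_0)|$ vertices. Return $M'\cup M_1$. ∎

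### 4.2 Small balanced pieces

Now suppose that $V$ is also partitioned into **blocks** of size at most $b$. It is essential that $m$ in the next lemma does not depend on $p$.

**Lemma 3.** *There are constants $m=m(r,h,b,s)$ and $n_0=n_0(r,h,b,s,p)$ with the following property. Let $n>n_0$, let $M$ be a perfect matching, let $\mathcal Q$ be a partition of $V$ into at most $s$ classes, and let $Z\subseteq V$ have size at most $p$. Then there are nonempty matchings $M_0\subseteq M$ and $M_1$, both avoiding $Z$, such that $V(M_1)$ is a union of blocks, $|V(M_1)|\le m$, and $\mathbf i(V(M_0))=\mathbf i(V(M_1))$.*

*Proof.* Let $B(v)$ be the block containing $v$. Introduce nonnegative real variables $x_B$ for the blocks, $y_e$ for $e\in E$, and $z_f$ for $f\in M$, subject to
$$\sum_{e\ni v}y_e=x_{B(v)}\qquad(v\in V),\tag{2}$$
$$\sum_Bx_B\,\mathbf i(B)=\sum_{f\in M}z_f\,\mathbf i(f).\tag{3}$$
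Every nonzero solution has $x\ne0$. Let $\mathcal K$ be the projection of the solution cone onto the coordinates $(x,z)$. It is a pointed polyhedral cone. It contains the all-ones vector, as we see by taking $y$ to be the indicator of $M$.

*Step 1: every extreme ray of $\mathcal K$ has at most $h+s$ nonzero coordinates.* Let $(x,y,z)$ be a solution whose projection spans an extreme ray. Let $W$ be the union of the blocks with $x_B>0$. By (2), all edges of positive weight lie in $W$, and each $u\in W$ lies in such an edge $e(u)$. Form a digraph on $W$ with an arc $u\to v$ whenever $v\in L(e(u)-u)$.

This digraph has at most $h$ strong components. Indeed, order them so that no arc leads from an earlier component to a later one, and pick a vertex $u_i$ from each. These vertices and the sets $L(e(u_i)-u_i)$ form a semi-ladder.

Call the left side of (2) the *load* of $v$. For an arc $u\to v$, moving a little weight from $e(u)$ to $e(u)-u+v$ moves load from $u$ to $v$ and changes no other load. By routing along directed paths, we can realize every sufficiently small change of loads on $W$ that sums to zero on each strong component, while keeping $y\ge0$.

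Suppose that $(x,z)$ has more than $h+s$ nonzero coordinates. Then some nonzero real vector $(\xi,\zeta)$, supported on these coordinates, satisfies (3) and
$$\sum_{v\in Y}\xi_{B(v)}=0\quad\text{for every strong component }Y.$$
By the previous paragraph, $(x,z)\pm\varepsilon(\xi,\zeta)\in\mathcal K$ for small $\varepsilon>0$. The vector $(\xi,\zeta)$ is not a multiple of $(x,z)$, because the corresponding sums for $x$ are positive. This contradicts extremality.

*Step 2: there are many disjoint small solutions.* Restrict (2) and (3) to the support of an extreme ray and to the edges inside its set $W$. Since $|W|\le b(h+s)$, only boundedly many integer systems arise, up to renaming. The nonnegative solutions of each are generated by finitely many integer solutions. Hence there is $D=D(r,h,b,s)$ such that
$$(\mathbf 1,\mathbf 1)=\sum_\alpha\lambda_\alpha(x^\alpha,z^\alpha),\qquad\lambda_\alpha>0,\tag{4}$$
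where every $(x^\alpha,y^\alpha,z^\alpha)$ is a nonzero integer solution with coordinate sum at most $D$.

Call the blocks and the edges of $M$ *objects*. Say that $\alpha$ *uses* an object if the corresponding coordinate of $(x^\alpha,z^\alpha)$ is positive. By (4), the solutions using any given object have total weight $\lambda$ at most $1$, while $\sum_\alpha\lambda_\alpha\ge n/(bD)$. At most $2p$ objects meet $Z$, and each solution uses at most $D$ objects. We can therefore greedily select at least $(n/(bD)-2p)/D$ solutions that use no object meeting $Z$, and no two of which use a common object.

Let $W^\alpha$ be the union of the blocks used by $\alpha$. Call $\alpha$ and $\beta$ *isomorphic* if there are

- a bijection $W^\alpha\to W^\beta$ preserving blocks, the class of each vertex, and the values of $x$ and $y$;
- a bijection between their used edges of $M$ preserving vectors and the values of $z$.

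There are boundedly many isomorphism types. Put $q=\max(2,b)$, $\tau=rD$ and $g=bDh$. If $n_0$ is large enough, the selected solutions include a set $J$ of more than $\tau q^g$ isomorphic ones. Regard them as copies of one pattern $(x,y,z)$ on a set $W$, and write $v^\alpha$ and $f^\alpha$ for the copies of a vertex $v$ and of a used edge $f$. The sets $W^\alpha$, $\alpha\in J$, are pairwise disjoint.

*Step 3: the copies yield a matching.* Consider the subsets of $J$ of the form
$$F(v,S)=\{\beta\in J:\ v^\beta\in L(S)\},\qquad v\in W,\ S\subseteq V.$$
For fixed $v$ they form a family of index at most $h$. Since $|W|\le bD$, the whole family has index at most $g$. By Lemma 1, refining $J$ for as long as possible leaves a homogeneous class $J'$. Fix $\alpha\in J'$.

Take $x_B$ disjoint formal *clones* of every block $B$ of the pattern. By (2), their vertices can be partitioned into *groups*, consisting of $y_e$ copies of each edge $e$ of the pattern. Now take $r$ layers of this entire configuration, indexed modulo $r$. Replace each group $\{v_1,\dots,v_l\}$ by the $r$ groups
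$$\{(v_1,a+1),\dots,(v_l,a+l)\},\qquad a\in\mathbb Z_r,$$
where the second coordinate is the layer. There are now at most $rD$ clones. The groups still partition their vertices, and each group meets each clone at most once.

Give every clone an *address* in $J'$, initially $\alpha$. A copy of $v$ in a clone with address $\beta$ is mapped to $v^\beta$. Initially, every group is mapped bijectively onto an edge of $H$. We process the clones one at a time and preserve this property.

The at most $b$ vertices of the current clone lie in different groups. For each such vertex $v$, let $S_v$ be the image of the rest of its group. Every set $F(v,S_v)$ contains $\alpha$. By homogeneity, these sets have more than $rD$ common elements in $J'$. As the new address, choose a common element that is not the address of a previously processed clone.

In the end all addresses are distinct, so the map is injective. The images of the groups form a matching $M_1$ whose vertex set is a union of at most $rD$ blocks and has vector $r\sum_Bx_B\mathbf i(B)$. Form $M_0$ by taking $rz_f$ distinct copies of each used edge $f$, which is possible since $|J|>rD$. By (3), the two matchings have equal vectors. Both avoid $Z$, and we may take $m=rbD$. ∎

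### 4.3 The decomposition theorem

**Theorem 1.** *There is a constant $N=N(r,h,b)$ with the following property. Let $H$ have rank at most $r$, index at most $h$, and a perfect matching. Let $V$ be partitioned into blocks of size at most $b$. Then $V$ can be partitioned into sets $Y$ of size at most $N$ such that each $Y$ is a union of blocks and each $H[Y]$ has a perfect matching.*

*Proof.* Put $s=4^h+1$ and take $m$ from Lemma 3. Put $\tau=3rm$ and $p=4^h\tau$, take the corresponding $n_0$, and let $N=\max(m,n_0)$. We use induction on $n$, the case $n\le N$ being trivial.

Let $M$ be a perfect matching. Apply Lemma 1 to $\mathcal F_M$ with $q=2$. This partitions $V$ into at most $4^h$ homogeneous classes and a discarded set $Z$ with $|Z|\le p$. Apply Lemma 3 to this partition and to $Z$, obtaining $M_0$ and $M_1$.

Now treat the vertices of $Z$ as singleton classes. Condition (1) holds with equality, since both matchings avoid $Z$. Outcome (ii) of Lemma 2 is impossible by homogeneity, so some perfect matching contains $M_1$. Take $V(M_1)$ as one part and apply induction to the rest. ∎

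**Corollary 1.** *Let $H$ have rank at most $r$ and index at most $h$, and put $N=N(r,h,r)$.*

*(a) Every non-maximum matching has an $N$-augmentation.*

*(b) Any two perfect matchings are joined by a sequence of perfect matchings in which each step rematches at most $r(N+1)$ vertices.*

*Proof.* (a) Let $M^*$ cover more vertices than $M$. Apply Theorem 1 to $H[V(M^*)]$. As blocks, take the nonempty intersections of $V(M^*)$ with edges of $M$, and singletons for the remaining vertices. For a resulting part $Y$, let $M_Y$ consist of the edges of $M$ that meet $Y$. The sets $M_Y$ are pairwise disjoint, so some part satisfies $|Y|>|V(M_Y)|$. Then $M_Y$ and a perfect matching of $H[Y]$ form the augmentation.

(b) Let $M\ne M^*$ be perfect matchings and let $e\in M^*\setminus M$. Delete the vertices of $e$ and of $M\cap M^*$. The remaining hypergraph has a perfect matching. Apply Theorem 1 to it, with the remnants of the edges of $M$ as blocks. At most $r$ parts contain a remnant of an edge that meets $e$. Rematch these parts, add $e$, and keep $M$ elsewhere. This gives a perfect matching with more edges in common with $M^*$, and we repeat. ∎

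## 5 Integer program for a maximum matching

We want to apply Corollary 1 to $H_{\mathcal Q}$. This requires a bound on its index that does not depend on the number of classes.

**Lemma 4.** *For every partition $\mathcal Q$, the index of $H_{\mathcal Q}$ is at most $rh$.*

*Proof.* Suppose that vertices $v_i$ and sets $S_i$ define a semi-ladder of length $rh+1$ in $H_{\mathcal Q}$. Keep the first term, delete the at most $r-1$ later terms with $v_j\in S_1$, and continue in this way. We retain at least $h+1$ terms, and they satisfy $v_j\notin S_i$ for $i<j$. For such pairs, $\mathbf i(S_i)+\mathbf i(\{v_j\})$ is therefore not the vector of an edge.

For each retained $i$, choose an edge $S_i'+v_i'$ of $H$ with $v_i'\notin S_i'$, with $\mathbf i(S_i')=\mathbf i(S_i)$, and with $v_i'$ in the class of $v_i$. Then $v_j'\notin L(S_i')$ for $i<j$. This is a semi-ladder in $H$ of length greater than $h$, a contradiction. ∎

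**Theorem 2.** *There is a constant $c=c(r,h)$ such that every hypergraph $H$ of rank at most $r$ and index at most $h$ satisfies*
$$\nu(H)=\min\{\nu_{\mathcal Q}(H):\ \mathcal Q\text{ is a partition of }V\text{ into at most }c\text{ classes}\}.$$
*Given $r$ and $h$, a maximum matching and a minimizing partition can be found with $O(n)$ edge searches, $O(n^2)$ edge tests and $O(n^2)$ further time. The hidden constants depend only on $r$ and $h$.*

*Proof.* Put $m=N(r,rh,r)$, $\tau=3rm$ and $c=2\cdot4^h(\tau+1)$. The algorithm starts with $M=\emptyset$ and works in phases, during each of which $M$ is fixed.

A phase starts with the classes $V(M)$ and $V\setminus V(M)$, omitting an empty one. It refines them along witnesses in $\mathcal F_M$ with $q=2$. Discarded vertices become singleton classes, and only classes with at least two vertices are ever refined. By Lemma 1, a phase has fewer than $2\cdot4^h$ refinements, and its current partition $\mathcal Q$ always has at most $c$ classes. The phase proceeds as follows.

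*Step 1.* Use boundedly many edge searches to find all vectors of edges, with a sample edge for each.

*Step 2.* Look for $M_0\subseteq M$ and edge vectors $\mathbf a_1,\dots,\mathbf a_l$ such that
$$\sum_i\mathbf a_i\le\mathbf i(V(M_0))+\mathbf i(V\setminus V(M)),\qquad|V(M_0)|<\sum_i|\mathbf a_i|\le m.\tag{5}$$
Once the edges of $M$ are grouped by vector, this is a bounded search. If it fails, $M$ has no $m$-augmentation in $H_{\mathcal Q}$. By Lemma 4 and Corollary 1(a), $M$ is then maximum in $H_{\mathcal Q}$. Hence $|V(M)|=\nu(H)=\nu_{\mathcal Q}(H)$, and we stop.

*Step 3.* Construct disjoint edges with vectors $\mathbf a_1,\dots,\mathbf a_l$ in turn. For $\mathbf a_i$, start with the sample edge $e$. Suppose that $e$ contains a vertex $v$ of an earlier edge. The class $C$ of $v$ has at least two vertices, because $\sum_i\mathbf a_i\le\mathbf i(V)$. Replace $v$ by a vertex of $C\cap L(e-v)$ outside the earlier edges, and repeat until $e$ avoids them.

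If no replacement exists, then $1\le|C\cap L(e-v)|\le m$. So the set $L(e-v)$, taken twice, is a witness for $C$. In that case refine $C$ and return to Step 1.

*Step 4.* Let $M_1$ be the matching just constructed. By (5), condition (1) holds for all classes inside $V(M)$. Apply Lemma 2. If it returns a witness, refine and return to Step 1. Otherwise it returns a matching that covers more vertices than $M$, and a new phase begins.

There are at most $n+1$ phases. Each runs the four steps boundedly many times, and so uses $O(1)$ edge searches, $O(n)$ edge tests and $O(n)$ further time. Since $\nu_{\mathcal Q}(H)\ge\nu(H)$ for every partition, the final partition attains the minimum. ∎

The certificate can be checked without knowing the index of $H$. One pass through $E$ gives the edge vectors. The integer program then has boundedly many variables, so it can be solved in time polynomial in $\log n$ (Lenstra 1983).

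## 6 Fair schedules

### 6.1 Avoidance hypergraphs

Suppose that each vertex $v$ has one of $\gamma$ colors and a sequence of labels $a_1(v),\dots,a_d(v)$. The first label is its name, and different vertices have different names. Comparing two labels takes unit time.

For a set $\Lambda$ of labels, write $v\preceq_\Lambda v'$ if $v$ and $v'$ have the same color and
$$a_i(v')=a_i(v)\quad\text{or}\quad a_i(v')\notin\Lambda\qquad\text{for every }i\in[d].$$
This relation is reflexive and transitive. Let $\Lambda(S)$ be the set of all labels of the vertices in $S$. If $v\notin S$ and $v\preceq_{\Lambda(S)}v'$, then comparing names shows that $v'\notin S$.

**Definition 5.** $H$ is an **avoidance hypergraph** if $v\in L(S)$ and $v\preceq_{\Lambda(S)}v'$ always imply $v'\in L(S)$.

The next lemma is a standard sunflower argument.

**Lemma 5.** *Let $H$ be an avoidance hypergraph of rank at most $r$, and put $g=\gamma\,d!\,(d^2r+1)^d$.*

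*(a) The index of $H$ is at most $g$.*

*(b) For each $X\subseteq V$, we can find in time $O(|X|)$ a subset $X^\circ$ of size at most $g$ with the following property. For every $v\in X$ and every set $\Lambda$ of at most $dr$ labels, some $v'\in X^\circ$ satisfies $v\preceq_\Lambda v'$.*

*(c) An edge search takes $O(n)$ time and $O(1)$ edge tests.*

*Proof.* By Erdős and Rado (1960), any family of more than $d!\,(p-1)^d$ distinct $d$-element sets contains a sunflower with $p$ members. These are sets with a common kernel whose remainders, called petals, are pairwise disjoint.

Represent $v$ by the set $\{(i,a_i(v)):i\in[d]\}$. Any $g+1$ vertices include a sunflower of $d^2r+2$ vertices of one color. If $|\Lambda|\le dr$, at most $d^2r$ petals contain a pair whose label is in $\Lambda$. Hence, for each member $v$ and each such $\Lambda$, some other member $v'$ satisfies $v\preceq_\Lambda v'$.

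For (a), find such a sunflower among the elements of a semi-ladder of length $g+1$, and let $v_i$ be its earliest member. Taking $\Lambda=\Lambda(S_i)$ puts a later element in $L(S_i)$, a contradiction.

For (b), scan $X$ and store its vertices. Whenever $g+1$ vertices are stored, find such a sunflower by brute force and delete one of its members. Transitivity gives the claim.

For (c), the vertices of any edge can be replaced one at a time by vertices of the sets $C^\circ$, $C\in\mathcal Q$, without changing its vector. It therefore suffices to test subsets of the bounded set $\bigcup_CC^\circ$. ∎

### 6.2 Schedules and certificates

Let $K$ be a list of distinct problems and schools. The **type** of a team is obtained from its school and portfolio by replacing each label by its position in $K$, or by $*$ if it is not in $K$. The type of a room is its size. The vector $\mathbf n_K$ counts the teams and rooms of each type.

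For example, consider fair schedules with three rounds and rooms of size 3, and let $K$ consist of one problem held by $l$ teams. In some round at least $\lceil l/3\rceil$ teams present it, and each needs two partners of its own that do not hold it. So $|T|-l\ge2\lceil l/3\rceil$ is necessary. The next theorem shows that counting for bounded lists detects every obstruction.

**Theorem 3.** *Fix the number $k$ of rounds, the maximum room size $\sigma$, and an avoidance rule. There are constants $b$ and $\kappa$ and a nonnegative integer matrix $A$ such that the following hold for every instance, of any size $n$.*

*(a) The instance is solvable if and only if it can be partitioned into solvable instances of size at most $b$.*

*(b) The instance is unsolvable if and only if, for some list $K$ of at most $\kappa$ problems and schools, the system $Ax=\mathbf n_K$ has no nonnegative integer solution.*

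*(c) A valid schedule or such a list can be found in time $O(n^2)$. A list can be verified in time $O(n)$.*

*Proof.* (a) Valid schedules of disjoint instances combine into a valid schedule. For the converse, we prove the following for $j=0,\dots,k$. A solvable instance has a valid schedule and a partition of $T\cup R$ into blocks of bounded size $b_j$, such that every Fight of rounds $1,\dots,j$ lies within a block. For $j=0$, take singletons.

Given the schedule and blocks for $j-1$, freeze everything except the assignment of teams to rooms in round $j$. Define a hypergraph $H_j$ on $T\cup R$. An edge consists of a room and a set of teams such that

- the frozen positions $\omega_j$ of these teams fill the room exactly;
- each of these teams has a valid view when this set is its Fight in round $j$.

The perfect matchings of $H_j$ are exactly the valid ways to reassign rooms in round $j$. In particular, $H_j$ has a perfect matching. Its rank is at most $\sigma+1$.

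We show that $H_j$ is an avoidance hypergraph. Give each team its own labels, followed by the labels of all teams in its frozen Fights, ordered by round and position. Pad these sequences to a common length by repeating the team's name. The color of a team $t$ records the shape of its frozen Fights, the values $\pi_j(t)$ and $\omega_j(t)$, and which entries of its sequence are equal. A room is colored by its size, and all its labels are a name of its own. The numbers of colors and of labels per vertex are bounded in terms of $k$ and $\sigma$.

Suppose that $v\in L(S)$ and $v\preceq_{\Lambda(S)}v'$. If $v$ is a room, clearly $v'\in L(S)$. If $v$ is a team, replacing it by $v'$ preserves the shapes of the views of the members of this Fight. Every true atom also stays true:

- An atom comparing two labels of vertices in $S$ is unchanged.
- An atom comparing two entries of $v$ keeps its value, since $v'$ has the same color.
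- An atom comparing $a_i(v)$ with a label in $\Lambda(S)$ stays true, since $a_i(v')$ either equals $a_i(v)$ or lies outside $\Lambda(S)$.

The formulas contain no negations, so $v'\in L(S)$.

By Lemma 5(a), $H_j$ has bounded index. Apply Theorem 1 with the current blocks. Take the resulting parts as the new blocks, and use their perfect matchings in round $j$. This completes the induction, and (a) follows with $b=b_k$.

(b) Let $H^*$ be the hypergraph on $T\cup R$ whose edges are the nonempty solvable instances of size at most $b$. By (a), the given instance $I$ is solvable exactly when $H^*$ has a perfect matching.

Give all teams one color and their original $d=k+2$ labels, and treat rooms as before. Consider a solvable instance $S+v$ with $v\notin S$, and let $v\preceq_{\Lambda(S)}v'$. Substituting $v'$ for $v$ throughout a valid schedule keeps it valid. This follows from the same three cases, the second now holding because the labels of each team are pairwise distinct. Thus $H^*$ is an avoidance hypergraph, and its index is bounded.

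For a list $K$, form the relaxed instance $I_K$ by replacing each occurrence of a label outside $K$ by a new label used nowhere else. True atoms stay true, so $I_K$ is solvable whenever $I$ is.

Suppose that $I$ is unsolvable. By Theorem 2, there is a partition $\mathcal Q$ with boundedly many classes such that
$$\mathbf i(T\cup R)\ \text{ is not a sum of vectors of edges of }H^*.\tag{6}$$
Let $K$ list all labels of the teams in the sets $C^\circ$, $C\in\mathcal Q$, given by Lemma 5(b). Its length is at most a constant $\kappa$. We claim that $I_K$ is unsolvable.

If not, (a) partitions $I_K$ into solvable instances of size at most $b$. Take one of them and replace its relaxed teams one at a time, as follows. Let $\tilde t$ be the relaxed version of a team $t\in C$, and let $\Lambda$ be the set of labels of the other current members. Since $|\Lambda|\le db$, there is $t'\in C^\circ$ with $t\preceq_\Lambda t'$. Whenever $a_i(t')=a_i(t)$, this label lies in $K$ and so equals $a_i(\tilde t)$. Hence $\tilde t\preceq_\Lambda t'$. Substituting $t'$ for $\tilde t$ therefore keeps the names distinct and the instance solvable.

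In this way each part becomes an edge of $H^*$ with the same vector. These vectors sum to $\mathbf i(T\cup R)$, contradicting (6). This proves the claim. Names can now be deleted from $K$, because renaming teams does not affect solvability.

Finally, $\mathbf n_K$ determines $I_K$ up to renaming, and there are boundedly many types for lists of length at most $\kappa$. Let the columns of $A$ be all count vectors of solvable relaxed instances of size at most $b$. This matrix does not depend on $I$. By (a), $I_K$ is solvable exactly when $Ax=\mathbf n_K$ has a nonnegative integer solution.

(c) An edge test in $H^*$ takes constant time by trying all schedules. An edge search takes linear time by Lemma 5(c). The algorithm of Theorem 2 thus runs in time $O(n^2)$. It returns either a perfect matching, which gives a schedule, or a partition satisfying (6), which gives $K$ in linear time. To verify $K$, count the types and apply Lenstra's algorithm to $Ax=\mathbf n_K$. ∎

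## 7 Scope of the method

### 7.1 Common bases

Theorem 2 also applies to hypergraphs that are not described by labels.

**Theorem 4.** *Given independence oracles for $\ell$ matroids of rank $r$ on the same $n$ elements, a largest family of disjoint common bases can be found in time $f(r,\ell)\,n^2$ for a computable function $f$, counting each query as one step.*

*Proof.* Let the edges of $H$ be the common bases. For a semi-ladder, let $p\le\ell r$ be the sum of the ranks of its element set in the $\ell$ matroids. We show by induction on $p$ that its length is at most $(\ell+1)^p$. If $p=0$, it is empty.

Otherwise $S_1+v_1$ is a common base, and each later element lies in the closure of $S_1$ in at least one matroid. None of these $\ell$ closures contains $v_1$. So the later elements in any one closure form a semi-ladder with a smaller value of $p$. The length is therefore at most $1+\ell(\ell+1)^{p-1}\le(\ell+1)^p$.

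An edge test takes $\ell$ queries. A search for an edge with vector $\mathbf a$, where $|\mathbf a|=r$, asks for a common independent set of size $r$ in the given matroids and the partition matroid with capacities $\mathbf a$. Huang and Ward (2023, Theorem 3.7 of the arXiv version) use $O(n)$ queries to compute a subset, of size bounded in terms of $r$ and $\ell$, that contains a largest common independent set. Searching this subset answers the query, and Theorem 2 applies. ∎

### 7.2 Hard cases

Call a semi-ladder **diagonal** if $v_j\notin L(S_i)$ also for all $j<i$, and **triangular** if $v_j\in L(S_i)$ for all $j<i$. By Ramsey's theorem, the index is bounded exactly when both kinds have bounded length. Bounding only one kind is not enough.

**Observation 1.** *Perfect matching in 3-uniform hypergraphs is NP-complete when triangular semi-ladders have length at most 3. It is also NP-complete when diagonal semi-ladders have length at most 3.*

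*Proof.* We use two NP-complete problems from Garey and Johnson (1979). In 3-dimensional matching with every element in at most three triples, $|L(S)|\le3$ for all $S$. This bounds the triangular semi-ladders.

For 3-Partition with target sum $B$, let the edges be the triples of items with sum at most $B$. The perfect matchings are exactly the solutions. If $v_i$ is a largest item of a semi-ladder, every other item of it lies in $S_i$ or in $L(S_i)$. A diagonal semi-ladder thus has at most three items. ∎

The bound on room sizes in Theorem 3(c) cannot be dropped either, unless P = NP.

**Theorem 5.** *With three rounds and two rooms of size $|T|/2$, it is NP-complete to decide whether a feasible and fair schedule exists.*

*Proof.* Membership in NP is clear. A graph $G$ *covers* the cube on $\{0,1\}^3$ if some map $\psi$ sends the neighbors of each vertex $v$ bijectively to those of $\psi(v)$. Covering is NP-complete for every fixed connected cubic 3-edge-colorable target graph (Kratochvíl et al. 1997), and so for the cube. We may assume that $G$ is cubic and bipartite, with sides of even size, since otherwise it does not cover the cube. Take one side as the teams and their neighborhoods as the portfolios. Call the rooms 0 and 1.

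Suppose that a fair schedule exists. When a team presents a problem, both other holders of that problem are in the other room. The three holders therefore present it in different rounds. For a team $t$, let $\psi(t)_j$ be its room in round $j$. For a problem $p$, let $\psi(p)_j$ be the room, in round $j$, of the two holders not presenting it. If $t$ presents $p$ in round $j$, then $\psi(t)$ and $\psi(p)$ differ exactly in coordinate $j$. Hence $\psi$ is a covering map.

Conversely, given a covering map, put $t$ in room $\psi(t)_j$ in round $j$. Let it present the neighbor $p$ whose image differs from $\psi(t)$ in coordinate $j$. The other holders of $p$ agree with $\psi(p)$ in that coordinate, so they are in the other room. Within each component of $G$, all fibers of $\psi$ have equal size, and the teams form the preimage of one side of the cube. Each room thus receives half of the teams. ∎

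## 8 Conclusion

For a fixed number of rounds and bounded room size, unsolvability under an avoidance rule is always explained by counting with respect to boundedly many problems and schools. This gives a certificate of the kind sought by Cechlárová et al. (2020), for all three of their degrees of fairness. The underlying reason is a min–max theorem that holds in every hypergraph of bounded rank and bounded semi-ladder index.

The main remaining questions are quantitative. We do not know whether $c(r,h)$ and $N(r,h,r)$ can be polynomial in $h$ for fixed $r$. For the actual tournament, the smallest values of $b$ and $\kappa$ in Theorem 3 are unknown, and small values could turn the theorem into a checklist for organizers. We also leave open the complexity of fair scheduling with rooms of size three when the number of rounds is part of the input.
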